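\documentclass[12pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{pro}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Qk}{\mathfrak Q_k}
\newcommand{\Sk}{\mathcal S}

\begin{document}

\title{A short proof of stability for $k$-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the stability
theorem of Le Gouic and Paris for $k$-means clustering, with the same constant,
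for square integrable distributions on a separable Hilbert space. The proof
consists in maximizing one strongly concave function. It uses only the second
of the two requirements in their absolute margin condition, and yields the
first as a consequence.
\end{abstract}

\tableofcontents

\section{Introduction}
The $k$-means method summarizes a distribution by $k$ centers and groups
together the observations that share a closest center. The centers are chosen
to make a quadratic cost small, whereas the user is usually interested in the
groups. One would therefore like to know that a nearly optimal cost forces a
nearly optimal clustering. \citet{LGP18} established an inequality of this
kind. The purpose of this paper is to prove it more simply.

\subsection{Quantization and $k$-means}
Let $E$ be a real separable Hilbert space, with scalar product
$\langle.,.\rangle$ and norm $|.|$, and fix an integer $k\ge1$. Let $X$ be an
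$E$-valued random variable on a probability space $(\Omega,\mathcal A,\prob)$,
with $\esp|X|^2<+\infty$, whose law $P$ has more than $k$ points in its
support. We write $H=L^2(\Omega;E)$. This is a Hilbert space for
\[
(U,V):=\esp\langle U,V\rangle,\qquad \|U\|^2:=\esp|U|^2.
\]

A \emph{codebook} is a set $\bc\subset E$ of $k$ points, called centers. A
\emph{nearest neighbor quantizer} with codebook $\bc$ is a measurable map
sending each $x\in E$ to a point of $\bc$ closest to $x$, and $\Qk$ is the set
of all such maps as $\bc$ varies. A codebook, and any quantizer built on it, is
\emph{optimal} for $Y\in H$ if it minimizes $\esp\min_{c\in\bc}|Y-c|^2$. The
\emph{risk} of $q\in\Qk$ and the optimal risk are
\[
R(q):=\|X-q(X)\|^2\quad\mbox{and}\quad R^\star:=\inf_{q\in\Qk}R(q).
\]
We refer to \citet{GrLu00} for the general theory.

\subsection{Risk bounds and stability}
The excess risk $R(\hat q)-R^\star$ of a quantizer $\hat q$ that is optimal for
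a sample of size $n$ is well understood. Consistency goes back to \citet{Po81}.
For bounded $X$, \citet{BiDeLu08} obtain the rate $1/\sqrt n$ in any dimension.
\citet{Le15} reaches the rate $1/n$ when $P$ gives little mass to neighborhoods
of the boundaries of the optimal cells. Under such margin conditions, the
excess risk also controls the position of the centers and the classification
error \citep{Le15,Le18}.

\citet{LGP18} compare a quantizer $q$ with an optimal quantizer $q^\star$
through
\[
\mathbf F(q^\star,q):=\|q(X)-q^\star(X)\|,
\]
which is sensitive both to displaced centers and to reassigned points. They
call the clustering problem \emph{strongly stable} for $\mathbf F^2$ if
$\mathbf F(q^\star,q)^2$ is at most a constant times $R(q)-R(q^\star)$.
Throughout, we quote their statements, proofs and numbering from the arXiv
version of their paper.

\subsection{Nearest points}
Let $\Sk\subset H$ be the set of random variables taking at most $k$ values,
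and let
\[
\rho(Y):=\inf_{Z\in\Sk}\|Y-Z\|,\qquad Y\in H.
\]
Every $Z\in\Sk$ takes its values in some codebook, and $|Y-Z|\ge|Y-q(Y)|$ for
$q\in\Qk$ with that codebook. Hence
\begin{equation}\label{eq:rho}
\rho(Y)=\inf_{q\in\Qk}\|Y-q(Y)\|,
\end{equation}
and quantization is a nearest point problem in $H$. This point of view is
standard \citep[see, e.g.,][]{Pa07}. It places the stability question next to a
classical theme of approximation theory: if nearest points in a set are unique,
and some compactness is available, then a point keeps the same nearest point
when it moves straight away from it. See \citet{Kl61}, \citet{As69} and
\citet{Vl73}, and \citet{PoRoTh00} for local statements. Our proof is in this
tradition, although it relies on none of these results.

\section{Stability results}
This section states the theorem and compares the two proofs. From now on,
$q^\star\in\Qk$ is an optimal quantizer for $X$, and
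\[
Z^\star:=q^\star(X),\qquad X_\lambda:=X+\lambda(X-Z^\star)\quad(\lambda\ge0).
\]

\subsection{Absolute margin condition}

\begin{defi}[\citealp{LGP18}, Definition 2.1]\label{def:amc}
The \emph{absolute margin condition with parameter $\lambda_0>0$} consists of
two requirements.
\begin{enumerate}
\item Almost surely, $q^\star(X_{\lambda_0})=q^\star(X)$.
\item Every $Y\in H$ with $\|X-Y\|\le\lambda_0\|X-q^\star(X)\|$ has a unique
optimal quantizer.
\end{enumerate}
\end{defi}

As usual, uniqueness refers to the codebook, since the way ties are broken has
no effect on the risk. The following statement is Theorem 2.3 of \citet{LGP18}
with the first requirement removed from its hypotheses.

\begin{theo}\label{thm:main}
If the second requirement of Definition \ref{def:amc} holds with parameter
$\lambda_0>0$, then every $q\in\Qk$ satisfies
\begin{equation}\label{eq:main}
\mathbf F(q^\star,q)^2\le\frac{1+\lambda_0}{\lambda_0}\,\bigl(R(q)-R(q^\star)\bigr).
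\end{equation}
\end{theo}

The same proof shows that the first requirement is automatic.

\begin{cor}\label{cor:margin}
In Definition \ref{def:amc}, the second requirement implies the first, with the
same $\lambda_0$.
\end{cor}

\begin{rem}
Remark 2.4 of \citet{LGP18} offers the uniform law on $[-1,1]\times[-1/2,1/2]$,
with $k=2$, as evidence that the first requirement is needed. However, this law
also violates the second one, for every $\lambda_0>0$. To see this directly,
let $Y$ be obtained from $X$ by replacing its first coordinate by $0$ whenever
that coordinate lies in $[-\e,\e]$, so that $\|X-Y\|\le\e$. A unique optimal
codebook for $Y$ would be symmetric about both axes, hence equal to
$\{(\pm a,0)\}$ or $\{(0,\pm b)\}$. The former produces ties with positive
probability, which an optimal codebook never does
\citep[Theorem 4.2]{GrLu00}. The latter has risk at least $(1-\e^3)/3$, while
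the risk of $\{(\pm1/2,0)\}$ tends to $1/6$ as $\e\to0$.
\end{rem}

\subsection{Comparing the proofs}
\citet{LGP18} use a quadratic identity to reduce \eqref{eq:main} to the
optimality of $q^\star$ for $X_{\lambda_0}$. They then combine a local rigidity
property of the Voronoi cells (their Lemma 3.1), the existence and norm
continuity of optimal centers (Lemma A.1), and a continuation argument in
$\lambda$ (Lemma 3.2). This is carried out for bounded $X$, and the general
case is left to a limiting argument that is not detailed. We know of no other
proof in the literature.

We keep their identity, in the form \eqref{eq:identity}, and one weak
compactness lemma takes the place of their Lemma A.1. Everything else is
replaced by the first order condition at the maximum of a concave function.
There is no perturbation estimate for the cells, no norm convergence or
matching of centers, no continuation and no reduction to bounded variables.
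Uniqueness is used once, for a single random variable $Y$. This $Y$ is not
known in advance, while the original argument invokes uniqueness only for the
variables $X_\lambda$. For completeness, Appendix \ref{app} covers that variant
of the hypotheses; it plays no role in the proof of Theorem \ref{thm:main}.

The tools have well known antecedents. The concavity of $\rho^2-\|.\|^2$ is the
observation exploited by \citet{As69}. Step 2 below is the argument of
\citet{Da66} for differentiating an infimum. That uniqueness of minimizers can
replace convexity in a minimax problem is the theme of \citet{Ri16}. Finally,
Lemma \ref{lem:weak} also follows from the approximative compactness of $\Sk$,
established in a Banach space setting by \citet[Theorem 1.2]{GrSM24}. We give a
short direct proof of the case we need.

\section{Proofs}
Only elementary facts on Hilbert spaces are used in this section. Weak
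convergence is denoted by $\rightharpoonup$.

\subsection{Proof of Theorem \ref{thm:main}}
We start with the only property of the set $\Sk$ that is needed.

\begin{lem}\label{lem:weak}
Suppose that $Y\in H$ has a unique optimal codebook $\bc$, and let $Z=q(Y)$,
where $q\in\Qk$ has codebook $\bc$. If $Z_n\in\Sk$ and $\|Y-Z_n\|\to\rho(Y)$,
then $Z_n\rightharpoonup Z$ along a subsequence.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
The sequence $(Z_n)$ is bounded in $H$. Write
$Z_n=\sum_{j=1}^k\one_{A_j^n}\,c_j^n$, where $A_1^n,\dots,A_k^n$ partition
$\Omega$. Passing to a subsequence, $\one_{A_j^n}\rightharpoonup\phi_j$ in
$L^2(\Omega)$ for each $j$. Then $\phi_j\ge0$, $\sum_j\phi_j=1$ and
$\prob(A_j^n)\to\esp\phi_j$. Let $J=\{j:\esp\phi_j>0\}$.

If $j\notin J$, then $\one_{A_j^n}c_j^n\rightharpoonup0$, because its scalar
product with any $U\in H$ is bounded in absolute value by
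$\|\one_{A_j^n}U\|\,\|Z_n\|\to0$. If $j\in J$, the bound
$\prob(A_j^n)|c_j^n|^2\le\|Z_n\|^2$ lets us assume that
$c_j^n\rightharpoonup c_j$ in $E$. Then
$\one_{A_j^n}c_j^n\rightharpoonup\phi_jc_j$, as one sees by testing this
bounded sequence against the variables $\one_Be$ ($B\in\mathcal A$, $e\in E$),
whose span is dense in $H$. Thus
\[
Z_n\rightharpoonup\sum_{j\in J}\phi_jc_j
\quad\mbox{and}\quad
\liminf_n\|Z_n\|^2\ge\sum_{j\in J}|c_j|^2\,\esp\phi_j .
\]
Expanding $\|Y-Z_n\|^2$ and passing to the limit gives
\begin{equation}\label{eq:lsc}
\esp\sum_{j\in J}\phi_j|Y-c_j|^2\le\rho(Y)^2=\esp|Y-Z|^2.
\end{equation}
So any codebook containing $\{c_j:j\in J\}$ is optimal for $Y$, and therefore
equals $\bc$. Hence $|Y-c_j|\ge|Y-Z|$ for $j\in J$, and \eqref{eq:lsc} forces
equality almost surely on $\{\phi_j>0\}$.

It remains to exclude ties. For $j\in J$ and $c\in\bc$, let
$B=\{\phi_j>0,\ Z=c\}$. By the equality just obtained, both $Z$ and
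$Z+\one_B(c_j-c)$ are nearest points to $Y$ in $\Sk$. Every nearest point has
mean $\esp Y$, since $\Sk$ is invariant under the addition of constants. Hence
$\prob(B)(c_j-c)=0$. This shows that $Z=c_j$ almost surely on $\{\phi_j>0\}$,
so that $\sum_{j\in J}\phi_jc_j=Z$.
\end{proof}

We now prove the theorem. Write $\lambda=\lambda_0$ and, for $W,Z\in H$, define
\[
L(W,Z):=(1+\lambda)\|X-Z\|^2-\lambda\|W-Z\|^2,
\qquad
G(W):=\inf_{Z\in\Sk}L(W,Z).
\]
Since $L(Z^\star,q(X))=(1+\lambda)R(q)-\lambda\mathbf F(q^\star,q)^2$, it is
enough to show that
\begin{equation}\label{eq:goal}
G(Z^\star)\ge(1+\lambda)R^\star .
\end{equation}
The choice $Z=Z^\star$ in the infimum gives
\begin{equation}\label{eq:upper}
G(W)\le(1+\lambda)R^\star-\lambda\|W-Z^\star\|^2,
\end{equation}
which suggests looking at the maximizer of $G$. Setting
$Y_W:=X+\lambda(X-W)$ and expanding the squares, we find
\begin{equation}\label{eq:identity}
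L(W,Z)=\|Y_W-Z\|^2-\lambda(1+\lambda)\|X-W\|^2.
\end{equation}
Thus minimizing $L(W,.)$ over $\Sk$ amounts to quantizing $Y_W$. In particular,
$G(W)=\rho(Y_W)^2-\lambda(1+\lambda)\|X-W\|^2$ is finite and continuous, and
$G(X)=R^\star$.

\medskip\noindent
\emph{Step 1: $G$ has a maximizer $\bar W$, and $Y_{\bar W}$ has a unique
optimal codebook.}
The function $G+\lambda\|.\|^2$ is an infimum of affine functions, hence
concave. Equivalently, for $V,W\in H$ and $0<t<1$,
\[
G((1-t)V+tW)\ge(1-t)G(V)+tG(W)+\lambda t(1-t)\|V-W\|^2.
\]
As $G$ is bounded above, the case $t=1/2$ shows that maximizing sequences are
Cauchy, so $G$ has a maximizer $\bar W$. Now take $V=\bar W$ and $W=X$, bound
the left hand side by $G(\bar W)$, divide by $t$ and let $t\to0$. With
\eqref{eq:upper}, this yields
\[
\lambda\|X-\bar W\|^2\le G(\bar W)-G(X)\le\lambda R^\star .
\]
Hence $Y:=Y_{\bar W}$ satisfies $\|X-Y\|\le\lambda\|X-q^\star(X)\|$, and has a
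unique optimal codebook by hypothesis. Let $\bar q\in\Qk$ be any quantizer with
this codebook and let $\bar Z=\bar q(Y)$. By \eqref{eq:rho} and
\eqref{eq:identity}, $G(\bar W)=L(\bar W,\bar Z)$.

\medskip\noindent
\emph{Step 2: $\bar W=\bar Z$.}
Let $D=\bar Z-\bar W$ and $W_n=\bar W+D/n$, and choose $Z_n\in\Sk$ with
$L(W_n,Z_n)\le G(W_n)+n^{-2}$. By \eqref{eq:identity}, this means that
$\|Y_{W_n}-Z_n\|^2\le\rho(Y_{W_n})^2+n^{-2}$. As $Y_{W_n}\to Y$, we get
$\|Y-Z_n\|\to\rho(Y)$, and Lemma \ref{lem:weak} gives
$Z_n\rightharpoonup\bar Z$ along a subsequence. On the other hand,
$G(W_n)\le G(\bar W)\le L(\bar W,Z_n)$, so that
\[
\frac1{n^2}\ge L(W_n,Z_n)-L(\bar W,Z_n)
=\frac{2\lambda}{n}\,(Z_n-\bar W,D)-\frac{\lambda}{n^2}\|D\|^2.
\]
Multiplying by $n$ and passing to the limit along the subsequence, we obtain
$0\ge2\lambda\|D\|^2$, that is $D=0$.

\medskip\noindent
\emph{Step 3: conclusion.}
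Using successively $\bar Z\in\Sk$, Step 2, Step 1 and \eqref{eq:upper},
\begin{align*}
(1+\lambda)R^\star\le(1+\lambda)\|X-\bar Z\|^2&=L(\bar W,\bar Z)\\
&=G(\bar W)\le(1+\lambda)R^\star-\lambda\|\bar W-Z^\star\|^2.
\end{align*}
Therefore $\bar W=Z^\star$, and the same chain gives \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:margin}}
We found that $\bar W=\bar Z=Z^\star$. Hence $Y=X_{\lambda_0}$, and $Z^\star$
is a nearest point to $Y$ in $\Sk$. The codebook of $q^\star$ is thus the
optimal codebook of $Y$, and we may take $\bar q=q^\star$ in Step 1. The
equality $\bar Z=Z^\star$ then reads $q^\star(X_{\lambda_0})=q^\star(X)$ almost
surely. \qed

\appendix
\section{Uniqueness along a segment}\label{app}
Nothing above depends on this appendix. We show that, if the first requirement
of Definition \ref{def:amc} is kept, uniqueness need only be assumed for the
variables $X_\lambda$. For bounded $X$, this is implicit in the proof of
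\citet{LGP18}. The argument below adapts their idea of local rigidity to square
integrable variables.

\begin{pro}
Suppose that $q^\star(X_{\lambda_0})=q^\star(X)$ almost surely, and that
$X_\lambda$ has a unique optimal codebook for all $0\le\lambda<\lambda_0$. Then
\eqref{eq:main} holds for every $q\in\Qk$.
\end{pro}

\begin{proof}
Let $U=X-Z^\star$ and, for $Z\in\Sk\setminus\{Z^\star\}$, let
$r(Z)=2(U,Z-Z^\star)/\|Z-Z^\star\|^2$. For all $\lambda\ge0$,
\begin{equation}\label{eq:ratio}
\|X_\lambda-Z\|^2-\|X_\lambda-Z^\star\|^2
=\bigl(1-(1+\lambda)r(Z)\bigr)\|Z-Z^\star\|^2.
\end{equation}
The case $\lambda=0$ shows that $r\le1$, and that \eqref{eq:main} follows from
$r\le1/(1+\lambda_0)$. Suppose instead that $\sup r=1/(1+\lambda)$ with
$0\le\lambda<\lambda_0$, and let $r(Z_n)\to\sup r$. The sequence $(Z_n)$ is
bounded, since $r(Z)\le2\|U\|/\|Z-Z^\star\|$. By \eqref{eq:ratio},
\[
\|X_\lambda-Z_n\|\to\|X_\lambda-Z^\star\|=\rho(X_\lambda).
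\]
Lemma \ref{lem:weak}, applied to $(Z_n)$ and to the constant sequence
$Z^\star$, gives $Z_n\rightharpoonup Z^\star$ along a subsequence. The
convergence is strong because the norms above converge. To reach a
contradiction, it therefore suffices to prove that
$r(Z)\le1/(1+\lambda_0)+o(1)$ as $\e:=\|Z-Z^\star\|\to0$.

Let $c_1^\star,\dots,c_k^\star$ be the centers of $q^\star$. Each is taken by
$Z^\star$ with positive probability, since otherwise it could be moved,
contrary to uniqueness for $X$. Hence $Z$ has a value within $O(\e)$ of each
$c_j^\star$, and for small $\e$ these are all its values. We may thus write
$Z=Z'+h(Z')$, where $Z'$ takes its values among the $c_j^\star$ and
$\max_j|h(c_j^\star)|=O(\e)$. On $B=\{Z'\ne Z^\star\}$ we have
$|Z'-Z^\star|\ge\min_{i\ne j}|c_i^\star-c_j^\star|$. It follows that
$|Z'-Z^\star|\le(1+O(\e))|Z-Z^\star|$ everywhere, and that $\prob(B)=O(\e^2)$.

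Next, $(U,h(Z^\star))=0$, because $Z^\star+th(Z^\star)\in\Sk$ for all real $t$.
Also, the first hypothesis gives
$|X_{\lambda_0}-Z^\star|\le|X_{\lambda_0}-Z'|$, that is
$2(1+\lambda_0)\langle U,Z'-Z^\star\rangle\le|Z'-Z^\star|^2$. Consequently,
\begin{align*}
2(U,Z-Z^\star)&=2(U,Z'-Z^\star)+2\bigl(\one_BU,\,h(Z')-h(Z^\star)\bigr)\\
&\le\frac{(1+O(\e))\,\e^2}{1+\lambda_0}+O(\e^2)\,\|\one_BU\|.
\end{align*}
Since $\|\one_BU\|\to0$, this is the required bound on $r(Z)$.
\end{proof}

\end{document}
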